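# Bootstrap Consistency for Convex Neural Networks Through the Population Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Barut and Jin state that the bootstrap consistently estimates the sampling distribution of the predictions of a convexified convolutional neural network (CCNN) with a smoothed nuclear norm penalty. We give a short, self-contained proof. It rests on an exact identity: at the fitted weights, the gradient of the population objective equals the sampling error of the mean score. The statement as printed, for every distribution and every test image, is false, and we give two counterexamples. We prove it when no singular value of the population minimizer equals the smoothing parameter and the limiting variance is positive. Neither condition can be dropped. For non-separable data and test images in the span of the data, we also determine exactly when the statement holds.

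## 1 Introduction

A classifier used in medicine or a similar field should report how much its output would change on a new training set. The bootstrap estimates this by resampling and refitting. Du, Barut and Jin (2026) apply it to the CCNN of Zhang, Liang and Wainwright (2017), for which every refit is a convex problem. Their main result, Theorem 1, says that the bootstrap distribution and the sampling distribution of a prediction merge in Kolmogorov distance. They derive it from the general theory of Chatterjee and Bose (2005).

A direct proof faces three obstacles. Firstly, the fitted weights are only defined implicitly. Secondly, the smoothed nuclear norm has one derivative everywhere, but not two. Finally, overlapping patches repeat pixels, so the features lie in a proper subspace and the Hessian of the loss is singular.

Our approach is to study the population gradient at the fitted weights, and to return to the weights only in the last step. This paper makes three contributions.

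- We show that this gradient is asymptotically a sample mean, for the original fit and the bootstrap fit at once. The argument is one identity and one inequality, and it needs no prior proof of consistency or of a rate.
- We deduce the theorem under two conditions, and show by examples that it fails without either one. The unrestricted statement therefore cannot be proved.
- For non-separable data and test images in the span of the data, we give a necessary and sufficient condition for the conclusion, and show that it holds generically.

Section 2 reviews earlier work. Sections 3 and 4 set up the model and the bootstrap, Section 5 states the results, and Section 6 gives the counterexamples. Appendix A contains the whole proof of the main theorem. Appendix B, on the exact condition, is not needed for it.

## 2 Related Work

One family of proofs uses smoothness of the estimator. Chatterjee and Bose (2005) expand general estimating equations under random weights. Another route, also named by Du, Barut and Jin, combines Hadamard differentiability with the bootstrap of empirical processes (van der Vaart and Wellner 1996). Christmann and Hable (2013) carry it out for a quadratic penalty, using a Donsker class and an infinite-dimensional delta method. The arXiv version of Du, Barut and Jin omits their appendix, so our comparison is with the routes that their main text names.

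A second family uses convexity, and gives the shortest earlier arguments we know (Niemiro 1992; Hjort and Pollard 1993; for the bootstrap, Bose and Chatterjee 2003). One expands the rescaled objective to second order, upgrades the pointwise expansion to a uniform one by a convexity lemma, and passes to minimizers by an argmin lemma. Our Lemma 1 replaces these three steps. Both families assume an invertible Hessian, which for the CCNN still has to be verified, as in our Lemma 2.

The ideas we use have precedents. Lemma 1 has the form of Theorem 3 of Huber (1967). Comparing an empirical minimizer with a linearly tilted population problem goes back to Shapiro (1993) and King and Rockafellar (1993). Bounding all minimizers through the penalty is standard for support vector machines. The bootstrap of a mean is due to Bickel and Freedman (1981), and Ding et al. (2018) treat the differentiability of spectral maps in general. Appendix B adapts the argument of Dümbgen (1993) and Fang and Santos (2019) for bootstrap failure at non-differentiable points. Recently, Choudhury, Das and Chatterjee (2026) studied a perturbation bootstrap for linear regression with a vanishing nuclear norm penalty, which is a different regime.

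## 3 Convex Convolutional Neural Networks

Let $(X,Y)\sim\mathbb P$ be an image and a label in $\{0,1\}$. Let $W$ be the matrix whose columns are the vectorized patches of $X$, and let $w$ be the same matrix for a test image $x$. The network with weight matrix $A$ predicts $\langle A,w\rangle=\operatorname{Tr}(A^Tw)$. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $Qh=\int h\,dQ$.

The dimensions and the parameters $\lambda,\mu>0$ are fixed. We assume $0<\mathbb P|W|^2<\infty$; finiteness is automatic for bounded pixel values. Let $\mathcal V$ be the linear span of the support of $W$, and let $|A|_{\mathcal V}$ be the norm of the orthogonal projection of $A$ on $\mathcal V$.

For a distribution $Q$, the training objective is the convex function

$$
F_Q(A)=Q\left[\log\left(1+e^{\langle A,W\rangle}\right)-Y\langle A,W\rangle\right]+\lambda\|A\|_{*\mu},
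\qquad
\|A\|_{*\mu}=\max_{\|Z\|_2\le1}\left(\langle A,Z\rangle-\tfrac{\mu}{2}|Z|^2\right).
$$

Completing the square shows that the maximizing $Z$ is the point $G(A)$ of the unit ball $\mathcal B=\{\|Z\|_2\le 1\}$ nearest to $A/\mu$. It is obtained by replacing each singular value $\nu$ of $A$ by $\min(\nu/\mu,1)$. As the maximizer is unique, $G$ is the gradient of $\|\cdot\|_{*\mu}$ (Nesterov 2005). With $p(t)=1/(1+e^{-t})$, we get

$$
\nabla F_Q(A)=\lambda G(A)-Qs_A,\qquad s_A=\big(Y-p(\langle A,W\rangle)\big)W. \tag{1}
$$

The derivative of $-s_A$ in $A$ is the positive semidefinite operator $J_A=p'(\langle A,W\rangle)\,W\otimes W$.

We write $F=F_{\mathbb P}$, let $A_0$ be a minimizer of $F$, and put $s_0=s_{A_0}$. The prediction at $x$ of a measurably chosen minimizer of $F_Q$ is denoted $f_Q(x)$.

## 4 Bootstrapping with CCNN

Let $\mathbb P_n$ be the empirical distribution of $n$ independent observations. Let $\mathbb P_n^B$ be that of $n$ draws from $\mathbb P_n$, and let $\Pr_B$ and $E_B$ denote probability and expectation given the data. Define

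$$
H_n(z;x)=\Pr\big[f_{\mathbb P_n}(x)-f_{\mathbb P}(x)\le z\big],\qquad
H_{Bn}(z;x)=\Pr\nolimits_B\big[f_{\mathbb P_n^B}(x)-f_{\mathbb P_n}(x)\le z\big].
$$

The conclusion of the theorem of Du, Barut and Jin is

$$
\sup_z\big|H_{Bn}(z;x)-H_n(z;x)\big|\to0\quad\text{in probability.} \tag{C}
$$

It is trivial when $w=0$.

If $\hat A$ minimizes $F_Q$, then $\lambda G(\hat A)=Qs_{\hat A}$ by (1). Substituting this into $\nabla F(\hat A)$ removes the penalty:

$$
\nabla F(\hat A)=(Q-\mathbb P)\,s_{\hat A}. \tag{2}
$$

The proof consists of replacing $\hat A$ by $A_0$ on the right side of (2), and then inverting $\nabla F$.

## 5 Theoretical Results

Call the data *separable* if some matrix $V$ satisfies $(2Y-1)\langle V,W\rangle>0$ almost surely. Our first result is the corrected theorem. Like the original, it refers to *the* population minimizer.

**Theorem 1.** *Suppose that the minimizer $A_0$ is unique and that none of its singular values equals $\mu$. Then $\Gamma=\nabla^2F(A_0)$ exists and is invertible, and (C) holds at every $x$ for which*

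$$
\sigma_x^2=\operatorname{Var}\langle\Gamma^{-1}w,s_0\rangle>0 .
$$

*If the data are not separable, or if $W$ has a density on $\mathcal V$, then $\sigma_x^2>0$ for every nonzero $w\in\mathcal V$.*

The proof is in Appendix A. In the last two cases (C) thus holds for almost every test image drawn from $\mathbb P$. It holds for every $x$ if the support of $X$ spans the space of images.

The next result makes no assumption on $A_0$, not even uniqueness. For $w\in\mathcal V$ and small $\xi\in\mathcal V$, put

$$
\tau(\xi)=\langle A,w\rangle,\qquad\text{where }A\text{ minimizes }F(A)-\langle\xi,A\rangle .
$$

This value does not depend on which minimizer is taken.

**Theorem 2.** *Suppose that the data are not separable, or that $W$ has a density on $\mathcal V$, and let $w\in\mathcal V$. Then (C) holds at $x$ if and only if $\tau$ is differentiable at $0$. For a fixed distribution of $X$, this differentiability holds for all $w\in\mathcal V$ unless $\mathbb P[YW]$ lies in a Lebesgue-null subset of $\mathcal V$.*

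The proof is in Appendix B. We add two remarks.

First, the assumptions on $A_0$ in Theorem 1 are already needed by any argument that uses an invertible Hessian. Such a Hessian forces uniqueness. And if $A_0$ has singular value $\mu$ with singular vectors $u,v$, then $t\mapsto G(A_0+tuv^T)$ has a corner at $0$, so the Hessian does not exist.

Second, we do not classify the cases outside both theorems, and we do not treat the separate second theorem of Du, Barut and Jin.

## 6 Counterexamples

Both examples use one-pixel images, bounded data and a unique population minimizer.

### 6.1 A Singular Value Equal to $\mu$

Take one channel, $X=x=1$, $\mu=1$, $\lambda=1/10$ and $\Pr(Y=1)=p(1)+1/10<1$. For $A\ge-1$,

$$
F'(A)=p(A)-p(1)+\tfrac1{10}\big(\min(A,1)-1\big),
$$

so $A_0=1=\mu$. The function $\tau$ is the inverse of $F'$. Its slopes at $0$ are $1/(p'(1)+1/10)$ from the left and $1/p'(1)$ from the right. The data are not separable, so (C) fails by Theorem 2. In particular, a differentiable objective need not have a differentiable minimizer.

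### 6.2 Zero Limiting Variance

Take three channels, $\lambda=\mu=1$ and $Y=1$. Let $X$ equal $e_1$ or $e_2$ with probability $1/2$ each, and let $x=e_1+e_2$. Let $\alpha$ be the inverse of $t\mapsto t(1+e^t)$ on $[0,\infty)$. It is strictly concave, and $\alpha(q)\le q/2$.

If $Q$ gives weight $q$ to $e_1$ and $1-q$ to $e_2$, then by (1) the minimizer is $(\alpha(q),\alpha(1-q),0)^T$. Its norm is below $\mu$, where the penalty is strictly convex, so it is unique. The prediction $\alpha(q)+\alpha(1-q)$ is strictly decreasing in $|q-\frac12|$. Hence $H_n(0;x)=1$.

Let $q_n$ and $q_n^B$ be the sample and bootstrap weights of $e_1$. By the central limit theorems of Section A.3,

$$
E\,H_{Bn}(0;x)=\Pr\big(|q_n^B-\tfrac12|\ge|q_n-\tfrac12|\big)\to\Pr\big(|N_1+N_2|\ge|N_1|\big)<1,
$$

where $N_1,N_2$ are independent standard normals. So (C) fails. Here $A_0$ satisfies the assumptions of Theorem 1, and $\sigma_x=0$ by symmetry.

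## 7 Conclusion

The population gradient at a fitted CCNN behaves like a sample mean, and so it can be bootstrapped whether or not the penalty is twice differentiable. Consistency for the predictions then depends on inverting that gradient. This gives a short proof of the theorem of Du, Barut and Jin, and identifies the two conditions missing from its statement.

## Appendix A: Proof of Theorem 1

Throughout, $Q_n$ stands for either $\mathbb P_n$ or $\mathbb P_n^B$, and $\hat A_n$ minimizes $F_{Q_n}$. The symbols $o_p$ and $O_p$ refer to the joint distribution of the sample and the resample.

### A.1 The Gradient Is a Sample Mean

We start with two deterministic bounds. The choice $Z=A/|A|$ gives $\|A\|_{*\mu}\ge|A|-\mu/2$, and the loss is nonnegative. So for $|\xi|\le\lambda/2$, the function $F_Q(A)-\langle\xi,A\rangle$ is at least $\lambda(|A|-\mu)/2$, and it equals $\log2$ at $A=0$. It therefore has minimizers, and they all satisfy

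$$
|A|\le K:=\mu+2\lambda^{-1}\log 2. \tag{3}
$$

Let $\kappa>0$ be the minimum of $\mathbb P[p'(K|W|)\langle V,W\rangle^2]$ over unit matrices $V\in\mathcal V$. The penalty is convex, and $p'$ is even and decreasing on $[0,\infty)$. Hence, for $|A|,|A'|\le K$,

$$
\langle\nabla F(A)-\nabla F(A'),A-A'\rangle\ge\kappa|A-A'|_{\mathcal V}^2 .
$$

By Cauchy–Schwarz, for such $A$ and $A'$,

$$
\kappa|A-A'|_{\mathcal V}\le|\nabla F(A)-\nabla F(A')|\quad\text{whenever both gradients lie in }\mathcal V. \tag{4}
$$

**Lemma 1.** *Let $\hat\xi_n=\nabla F(\hat A_n)$ and $\xi_n=(Q_n-\mathbb P)s_0$. Then $\hat\xi_n\in\mathcal V$, $\xi_n=O_p(n^{-1/2})$, and $\hat\xi_n=\xi_n+o_p(n^{-1/2})$.*

*Proof.* Conditioning on the data shows that, for both choices of $Q_n$ and square-integrable $h$,

$$
E\,Q_nh=\mathbb Ph,\qquad E|(Q_n-\mathbb P)h|^2\le2\,\mathbb P|h|^2/n. \tag{5}
$$

This gives $\xi_n=O_p(n^{-1/2})$. It also gives

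$$
\eta_n:=\sup_{|A|\le K}\|(Q_n-\mathbb P)J_A\|_2=o_p(1).
$$

Indeed, $J_A1_{\{|W|\le m\}}$ is bounded and uniformly Lipschitz in $A$, so (5) on a finite net makes its contribution $o_p(1)$. The rest contributes at most $2\,\mathbb P[|W|^21_{\{|W|>m\}}]$ in expectation, which is small for large $m$.

By (2), $\hat\xi_n=(Q_n-\mathbb P)s_{\hat A_n}\in\mathcal V$. Both $\hat A_n$ and $A_0$ satisfy (3), and $J_A$ vanishes on $\mathcal V^\perp$ almost surely. The mean value inequality and (4) give

$$
|\hat\xi_n-\xi_n|\le\eta_n|\hat A_n-A_0|_{\mathcal V}\le\frac{\eta_n}{\kappa}|\hat\xi_n| .
$$

When $\eta_n\le\kappa/2$, this forces $|\hat\xi_n|\le2|\xi_n|$. Therefore $|\hat\xi_n-\xi_n|\le2\eta_n|\xi_n|/\kappa=o_p(n^{-1/2})$. ∎

### A.2 The Hessian

**Lemma 2.** *If $A_0$ is unique and has no singular value equal to $\mu$, then $F$ is $C^2$ near $A_0$ and $\Gamma$ is invertible.*

*Proof.* Let $\theta(t)=\max(\mu,\sqrt t)$ and $S(A)=\theta(A^TA)$. The singular value decomposition gives

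$$
A=G(A)S(A),\qquad\big(I-G(A)^TG(A)\big)\big(S(A)-\mu I\big)=0. \tag{6}
$$

Since $\mu^2$ is not an eigenvalue of $A_0^TA_0$, the function $\theta$ extends holomorphically to a neighborhood of that spectrum. Cauchy's formula $S(A)=\frac1{2\pi i}\oint\theta(z)(zI-A^TA)^{-1}dz$ shows that $S$, and hence $G=AS^{-1}$, is smooth near $A_0$. The loss term is $C^2$ by dominated convergence.

Suppose $\Gamma V=0$. Dots will denote derivatives at $A_0$ in the direction $V$, and $G_0,S_0$ the values at $A_0$. The Hessians of the loss and of the penalty are both positive semidefinite, so both annihilate $V$. Thus $\langle V,W\rangle=0$ almost surely and $\dot G=0$. Differentiating (6) gives

$$
V=G_0\dot S,\qquad(I-G_0^TG_0)\dot S=0 .
$$

In an orthonormal eigenbasis of $A_0^TA_0$ we have $S_0=S_1\oplus\mu I$ and $G_0^TG_0=I\oplus C^2$, with $S_1\succ\mu I$ and $0\preceq C\prec I$. As $\dot S$ is symmetric, it must have the form $T\oplus0$.

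Then $A_t=A_0+tV=G_0(S_0+t\dot S)$ satisfies $A_t^TA_t=(S_1+tT)^2\oplus\mu^2C^2$. For small $t$ this gives $S(A_t)=S_0+t\dot S$, and so $G(A_t)=G_0$. Also $s_{A_t}=s_0$ almost surely. By (1), $\nabla F(A_t)=0$, and uniqueness gives $V=0$. ∎

### A.3 Conclusion of the Proof

By Lemma 2 and the inverse function theorem, for small $\xi$ the equation $\nabla F(A)=\xi$ has an isolated solution $A_0+\Gamma^{-1}\xi+o(|\xi|)$. The solution set is convex, so there is no other solution. Take $\xi=\hat\xi_n$ and apply Lemma 1. With $h=\langle\Gamma^{-1}w,s_0\rangle$,

$$
f_{Q_n}(x)-f_{\mathbb P}(x)=(Q_n-\mathbb P)h+o_p(n^{-1/2}). \tag{7}
$$

Use (7) for both choices of $Q_n$ and subtract:

$$
\begin{aligned}
T_n&:=\sqrt n\big(f_{\mathbb P_n}(x)-f_{\mathbb P}(x)\big)=\sqrt n(\mathbb P_n-\mathbb P)h+o_p(1),\\
T_n^B&:=\sqrt n\big(f_{\mathbb P_n^B}(x)-f_{\mathbb P_n}(x)\big)=\sqrt n(\mathbb P_n^B-\mathbb P_n)h+r_n,\qquad r_n=o_p(1).
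\end{aligned}
$$

Let $\Phi$ be the standard normal distribution function. The central limit theorem gives $\Pr(T_n\le t)\to\Phi(t/\sigma_x)$.

For almost every data sequence, the strong law gives $\mathbb P_nh\to\mathbb Ph$, $\mathbb P_nh^2\to\mathbb Ph^2$ and, for all $\varepsilon>0$,

$$
\limsup_n\mathbb P_n\big[h^21_{\{|h|>\varepsilon\sqrt n\}}\big]\le\inf_{m\in\mathbb N}\mathbb P\big[h^21_{\{|h|>m\}}\big]=0 .
$$

By Lindeberg's theorem, $\sqrt n(\mathbb P_n^B-\mathbb P_n)h$ therefore has the same normal limit given the data. Markov's inequality gives $\Pr_B(|r_n|>\varepsilon)\to0$ in probability. Hence $\Pr_B(T_n^B\le t)\to\Phi(t/\sigma_x)$ in probability for each $t$.

The functions involved are monotone and the limit is a continuous distribution function, so both convergences are uniform in $t$. Setting $t=\sqrt n\,z$ proves (C).

It remains to prove the last sentence of the theorem. We claim that, in either case named there, $\Sigma=\operatorname{Cov}(s_0)$ is positive definite on $\mathcal V$. Suppose that $\langle V,s_0\rangle=c$ almost surely for a nonzero $V\in\mathcal V$.

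- The factor $Y-p(\langle A_0,W\rangle)$ is nonzero and has the sign of $2Y-1$. So $c=0$ would give $V\perp\mathcal V$, which is impossible. Thus $c\ne0$, and $cV$ separates the data.
- Moreover, $W$ lies in a level set of one of the two nonconstant analytic functions $U\mapsto(y-p(\langle A_0,U\rangle))\langle V,U\rangle$ on $\mathcal V$, for $y=0,1$. These sets are Lebesgue-null, so $W$ has no density.

This proves the claim, without using any assumption on $A_0$. For nonzero $w\in\mathcal V$ we have $\langle\Gamma^{-1}w,w\rangle>0$. So $\Gamma^{-1}w$ has a nonzero projection on $\mathcal V$, and $\sigma_x^2>0$. ∎

## Appendix B: Proof of Theorem 2

For $\xi\in\mathcal V$ with $|\xi|\le\lambda/2$, let $a(\xi)$ be the projection on $\mathcal V$ of a solution of $\nabla F(A)=\xi$. By (3) and (4), $a$ is well defined and Lipschitz, and so is $\tau=\langle a,w\rangle$. By Lemma 1, $f_{Q_n}(x)=\tau(\hat\xi_n)$ with probability tending to one. By the claim in Section A.3, $\Sigma$ is positive definite on $\mathcal V$. We may assume $w\ne0$.

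**Sufficiency.** If $\tau$ has gradient $u\in\mathcal V$ at $0$, then (7) holds with $h=\langle u,s_0\rangle$. The argument after (7) applies once we know that $u\ne0$.

Let $\beta=\lambda/\mu+\mathbb P|W|^2$, which is a Lipschitz constant of $\nabla F$. If $A$ minimizes $F-\langle\xi,\cdot\rangle$, comparison with $A_0+\xi/\beta$ gives

$$
F(A_0)-\langle\xi,A\rangle\le F(A)-\langle\xi,A\rangle\le F(A_0)-\langle\xi,A_0\rangle-\frac{|\xi|^2}{2\beta}.
$$

Taking $\xi=tw$ and letting $t\downarrow0$ gives $\langle u,w\rangle\ge|w|^2/(2\beta)>0$.

**Directional derivatives.** Let $\Pi$ be the nearest-point map onto $\mathcal B\cap\mathcal V$. If $\nabla F(A)=\xi\in\mathcal V$, then $G(A)\in\mathcal V$ by (1). Hence $G(A)=\Pi(A/\mu)=\Pi(a(\xi)/\mu)$, and

$$
M(a(\xi))=\xi,\qquad\text{where }M(v)=\lambda\Pi(v/\mu)-\mathbb Ps_v .
$$

The map $\Pi$ is Lipschitz and monotone, and it is semialgebraic by the Tarski–Seidenberg theorem. A bounded continuous semialgebraic function on $(0,1]$ has a limit at $0$ (Bochnak, Coste and Roy 1998, Chapter 2). Applied to difference quotients, this shows that the Lipschitz map $M$ has one-sided directional derivatives $M'(v)$ at $a(0)$. Monotonicity of $\Pi$ gives

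$$
\langle M'(v)-M'(v'),v-v'\rangle\ge\kappa|v-v'|^2\qquad(v,v'\in\mathcal V),
$$

so $M'$ is injective on $\mathcal V$.

As $t\downarrow0$, the quotients $(a(t\xi)-a(0))/t$ are bounded, and every limit point $v$ solves $M'(v)=\xi$. They therefore converge. Since $\tau$ is Lipschitz, it follows that

$$
\tau(\xi)=\tau(0)+\gamma(\xi)+o(|\xi|)
$$

for a Lipschitz, positively homogeneous function $\gamma$ on $\mathcal V$.

**Necessity.** Assume (C). Put $g_n=\sqrt n(\mathbb P_n-\mathbb P)s_0$ and $g_n^B=\sqrt n(\mathbb P_n^B-\mathbb P_n)s_0$. Lemma 1 gives

$$
T_n=\gamma(g_n)+o_p(1),\qquad T_n^B=\gamma(g_n+g_n^B)-\gamma(g_n)+o_p(1).
$$

As in Section A.3, $g_n$ converges in distribution to $N\sim\mathcal N(0,\Sigma)$, and so does $g_n^B$ given almost every data sequence.

Let $k_m$ be truncation to $[-m,m]$, and define the continuous function

$$
\Psi_m(g)=E\,k_m\big(\gamma(g+N)-\gamma(g)\big).
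$$

Weak convergence is uniform over test functions with a common bound and Lipschitz constant. Hence $E\,k_m(T_n)\to\Psi_m(0)$ and $E_B\,k_m(T_n^B)=\Psi_m(g_n)+o_p(1)$.

These two expectations differ by at most $2m\sup_z|H_{Bn}-H_n|$. So (C) gives $\Psi_m(g_n)\to\Psi_m(0)$ in probability, and thus $\Psi_m(N)=\Psi_m(0)$ almost surely. Since $N$ has full support in $\mathcal V$, the function $\Psi_m$ is constant. Letting $m\to\infty$, dominated convergence gives

$$
\gamma(g)=E\,\gamma(g+N)-E\,\gamma(N)\qquad\text{for all }g\in\mathcal V .
$$

The right side is a Gaussian convolution minus a constant, so $\gamma$ is smooth. A positively homogeneous function that is differentiable at $0$ is linear. Hence $\tau$ is differentiable at $0$.

**Genericity.** The labels enter $F$ only through the term $-\langle b,A\rangle$, where $b=\mathbb P[YW]\in\mathcal V$. With the distribution of $X$ fixed, $a(\xi)$ is therefore a function of $b+\xi$ alone. This function is Lipschitz in a neighborhood of each attainable $b$. By Rademacher's theorem it is differentiable at all such $b$ outside a Lebesgue-null subset of $\mathcal V$. ∎
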